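# A counting proof of the triangular permutation criterion for spiked matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing one column of a nonsingular upper triangular matrix produces a spiked matrix. When that matrix is nonsingular, a theorem of Fukasawa and Poirrier states that its rows and columns can be permuted into triangular form exactly when an associated tree has one spike leaf node (a nonzero diagonal element in the new column counts as such a node). We give a short, self-contained proof. For necessity, one counting identity shows that the number of spike leaf nodes divides 1. For sufficiency, we list the rows and columns in their final order and check each row once.

## 1 Introduction

Consider a simplex basis $B = LU$, with $L$ lower triangular and $U$ upper triangular. After one column of $B$ is exchanged, the new basis can be written as $LW$, where $W$ is nonsingular and agrees with $U$ outside of one column, called the *spike*. The Forrest-Tomlin update [2] restores triangularity by elimination. Sometimes no elimination is needed, because $W$ has an *upper triangular permutation*: there are permutation matrices $P$ and $Q$ for which $P^TWQ$ is upper triangular.

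Fukasawa and Poirrier [3, Theorem 2] characterized this situation in terms of a tree built on the nonzeros of the matrix, the N-graph. The answer is positive if and only if the tree has exactly one spike leaf node, where a nonzero diagonal element in the spike contributes one such node. We prove their theorem in two short steps that are independent of each other. Neither step needs an auxiliary lemma, a sequence of pivots, or a result from matching theory.

Section 2 reviews earlier arguments, then states and proves the theorem. Section 3 explains how the quantities in the proof can be computed without building the tree.

## 2 Permuting spiked matrices

### 2.1 Background and previous work

The use of permutations to reduce the work in a basis update goes back to Reid [5]. The theorem we consider is from [3]. Our numbering and our detailed comparison refer to the December 2016 preprint of that paper.

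The proof given there rests on three lemmas. Lemma 2 shows, by a determinant argument, that a nonsingular block triangular matrix has a triangular permutation only if its diagonal blocks do. Lemmas 3 and 4 pivot out the indices that are absent from the tree and the subtrees that contain no spike leaf node. A corollary then excludes the case of no spike leaf node, and an induction shrinks the matrix until it is triangular or has no singleton-row.

Schork and Gondzio [6] solve the same permutation problem in graph terms. They obtain a zero-free diagonal through an augmenting path, and use reachability to decide whether the resulting directed graph is acyclic. One can also derive the theorem from the classical fact that a square matrix can be permuted into a nonsingular triangular one exactly when its bipartite graph has a unique perfect matching (see Godsil [4]). A complete proof along those lines must establish that fact, and also a bijection between perfect matchings and spike leaf nodes.

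Our proof borrows two ideas. The permutation in step (ii) is essentially the output of Pseudocode 2 in [3], and its shift of columns along a path is the usual augmenting path exchange. The counting in step (i) is an instance of the well-known link between paths and inverses of triangular matrices (see e.g. [1, 4]).

The simplification has two sources. First, an integrality argument rules out "no spike leaf node" and "several spike leaf nodes" at the same time. Secondly, the permutation is verified in its final form, so there are no intermediate matrices or graphs to maintain.

### 2.2 Counting spike leaf nodes

We start with the two definitions of [3], in which the spike is the first column. Corollary 1 covers the other positions.

**Definition 1.** An *N-matrix* is a nonsingular matrix $E \in \mathbb{R}^{s\times s}$ such that $E_{ij} = 0$ whenever $1<j<i$, and $E_{ii}\neq 0$ whenever $i>1$.

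**Definition 2.** The *N-graph* of an N-matrix $E$ is the following rooted tree. The root has label 1. Every other node with label 1 is a *spike leaf node* and has no children. A node with label $i$ that is not a spike leaf node has one child with label $j$ for each $j$ such that $E_{ij}\neq 0$, except for $j=i>1$.

A child is either a spike leaf node or has a larger label than its parent, so the tree is finite. Several nodes may carry the same label. For nodes other than the root, the subtree at a node depends only on its label.

Note that if $E_{11}\ne 0$, then the root has a spike leaf node among its children. This is the convention followed in the proof and in Pseudocode 2 of [3], although the wording of Definition 4 there mentions only nondiagonal elements. The convention is necessary. Without it, $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ would have exactly one spike leaf node, yet it has no triangular permutation.

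**Theorem 1** (Fukasawa and Poirrier [3])**.** *An N-matrix $E$ has an upper triangular permutation if and only if its N-graph has exactly one spike leaf node.*

The statement in [3] also assumes that $E$ is not already upper triangular. We do not need that assumption.

*Proof.* Let $n$ be the number of spike leaf nodes.

(i) *Only if.* Let $y_i$ be the number of nodes with label $i$, not counting spike leaf nodes. In particular, $y_1=1$. Form $M$ from $E$ by replacing $E_{22},\dots,E_{ss}$ with $-1$ and every other nonzero with $1$. Counting the non-root nodes with label $j$ according to the labels of their parents, we get

$$\sum_{i\,:\,M_{ij}=1} y_i \;=\; \begin{cases} n & \text{if } j=1,\\ y_j & \text{if } j>1,\end{cases} \qquad\text{that is,}\qquad y^TM = n\,e_1^T. \tag{1}$$

Suppose that $P^TEQ$ is upper triangular. Its diagonal has no zeros, since $E$ is nonsingular. Thus $P^TMQ$ is an upper triangular integer matrix with $\pm1$ on the diagonal, and back substitution gives an integer vector $z$ with $Mz=e_1$. Then

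$$1 \;=\; y^Te_1 \;=\; y^TMz \;=\; n\,z_1 .$$

The nonnegative integer $n$ divides 1, so $n=1$.

(ii) *If.* Suppose that $n=1$. Let $i_0,i_1,\dots,i_{k+1}$ be the labels along the path from the root to the spike leaf node, so that $1=i_0<\dots<i_k$ and $i_{k+1}=1$. Let $\mathcal D$ be the set of labels of the nodes off this path. A non-root node labeled $i_t$ has a spike leaf node in its subtree (possibly itself), so it lies on the path. Hence $\mathcal D$ contains no $i_t$. Let $\mathcal A$ be the set of indices that label no node. With $\mathcal A$ and $\mathcal D$ each in increasing order, we arrange $E$ as follows:

$$\begin{array}{lccccccc}
\text{rows:} & \mathcal A, & i_k, & i_{k-1}, & \dots, & i_0, & \mathcal D,\\
\text{columns:} & \mathcal A, & i_{k+1}, & i_k, & \dots, & i_1, & \mathcal D.
\end{array} \tag{2}$$

Each list contains every index once. No row has a nonzero to the left of the new diagonal:

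- In a row $i\in\mathcal A$, the elements left of the diagonal are $E_{ij}$ with $j\in\mathcal A$ and $j<i$. They are zero because $j>1$.
- In row $i_t$ with $0\le t\le k$, the new diagonal element is in column $i_{t+1}$. The other children of the path node are off the path. So any other nonzero is in a column of $\mathcal D$ or, if $t\ge1$, in column $i_t$. These columns all come after $i_{t+1}$.
- A row $i\in\mathcal D$ belongs to a node off the path, whose children are off the path as well. So its nonzeros other than $E_{ii}$ are in columns $j\in\mathcal D$, and $j>i$ because $j\neq1$. □

As an illustration, let $\times$ denote a nonzero and take

$$E=\begin{pmatrix}
0&\times&\times&0&0\\
0&\times&0&0&\times\\
\times&0&\times&0&\times\\
\times&0&0&\times&\times\\
0&0&0&0&\times
\end{pmatrix}.$$

Here $y=(1,1,1,0,2)^T$ and $n=y_3+y_4=1$. The path has labels $1,3,1$, with $\mathcal A=\{4\}$ and $\mathcal D=\{2,5\}$. Taking the rows in the order $4,3,1,2,5$ and the columns in the order $4,1,3,2,5$ gives

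$$P^TEQ=\left(\begin{array}{c|cc|cc}
\times&\times&0&0&\times\\ \hline
0&\times&\times&0&\times\\
0&0&\times&\times&0\\ \hline
0&0&0&\times&\times\\
0&0&0&0&\times
\end{array}\right).$$

If $E_{51}$ is made nonzero and $E$ stays nonsingular, then $n=y_3+y_4+y_5=3$, and no triangular permutation exists.

In [3], the block triangular lemma has a second use, which is to pass from the whole matrix $W$ to the diagonal block that contains the spike. We can recover that reduction from Theorem 1.

**Corollary 1.** *Let $W\in\mathbb R^{m\times m}$ be a nonsingular matrix obtained by replacing column $p$ of a nonsingular upper triangular matrix. Let $q\in\{p,\dots,m\}$ be such that $W_{ip}=0$ for all $i>q$, and let $E$ be the submatrix of $W$ on rows and columns $p,\dots,q$. Then $E$ is an N-matrix, and $W$ has an upper triangular permutation if and only if the N-graph of $E$ has exactly one spike leaf node.*

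*Proof.* The matrix $W$ is block upper triangular with $E$ as a diagonal block. So $E$ is nonsingular, and hence an N-matrix. Moving row $p$ and column $p$ of $W$ to the front also gives an N-matrix $W'$. Label both N-graphs with the original indices of $W$. Along a path from the root of the N-graph of $W'$ to a spike leaf node, the labels increase from $p$ up to some $i$ with $W_{ip}\neq0$, and then return to $p$. Since $i\le q$, such paths use only elements of $E$. The two N-graphs therefore have equally many spike leaf nodes, and we apply Theorem 1 to $W'$. □

## 3 Implementation issues

The N-graph can have exponentially many nodes, but (1) lets us count them directly. Starting from $y_1=1$, we compute

$$y_j=\sum_{i<j\,:\,E_{ij}\ne0}y_i \quad (j=2,\dots,s), \qquad n=\sum_{i\,:\,E_{i1}\neq0}y_i .$$

Replacing each sum by its minimum with 2 keeps the numbers small and does not change which of them equal 0 or 1.

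If $n=1$, then $\mathcal A=\{j: y_j=0\}$, and the path can be traced backward. The label $i_k$ is the only $i$ with $E_{i1}\ne0$ and $y_i>0$. Each path label $j>1$ occurs just once in the tree, by step (ii), so its predecessor is the only $i<j$ with $E_{ij}\neq0$ and $y_i>0$. The remaining indices form $\mathcal D$.

With $E$ stored by sparse columns, the test and the permutation (2) thus take time linear in the number of nonzeros of $E$. This procedure reads all of $E$, whereas the search in [3] reads only the rows that label a node, and we make no claim of a computational gain.

## 4 Conclusion

We have reproved the criterion of Fukasawa and Poirrier for all N-matrices. A triangular permutation makes the sign matrix $M$ invertible over the integers, and the identity $y^TM=n\,e_1^T$ then forces $n=1$. Conversely, a single spike leaf node determines the triangular order (2).

## References

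[1] R.B. Bapat and E. Ghorbani. Inverses of triangular matrices and bipartite graphs. arXiv:1303.2177, 2013.

[2] J.J.H. Forrest and J.A. Tomlin. Updated triangular factors of the basis to maintain sparsity in the product form simplex method. *Mathematical Programming*, 2(1):263–278, 1972.

[3] Ricardo Fukasawa and Laurent Poirrier. Permutations in the factorization of simplex bases. Preprint, December 13, 2016. Journal version in *INFORMS Journal on Computing*, 31(3):612–632, 2019.

[4] C.D. Godsil. Inverses of trees. *Combinatorica*, 5:33–39, 1985.

[5] J.K. Reid. A sparsity-exploiting variant of the Bartels-Golub decomposition for linear programming bases. *Mathematical Programming*, 24(1):55–69, 1982.

[6] Lukas Schork and Jacek Gondzio. Permuting spiked matrices to triangular form and its application to the Forrest-Tomlin update. Technical Report ERGO-17-002, University of Edinburgh, 2017.
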